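\documentclass[11pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\Large A Short Convergence Proof for Smoothed Randomized Stochastic Gradient Schemes in Nonconvex Nonsmooth Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiao proved that a smoothed randomized stochastic gradient scheme (RS-RSG) finds an $\epsilon$-stationary profile of the $\eta$-smoothing of a stochastic $N$-player potential game with $\mathcal{O}(L_{\max}^4n_{\max}^{3/2}N^3\eta^{-1}\epsilon^{-4})$ samples. We give a short, self-contained proof for the same scheme and parameters. It has two ingredients. Adding two projection inequalities shows that one step controls the true residual, whatever the gradient error may be. Integrating along half of a random great circle bounds the variance of the two-point estimator. The proof needs no intermediate estimate of a sampled residual, no concentration of measure, and no spectral gap. It gives smaller constants, and a longer admissible stepsize lowers $N^3$ to $N^{5/2}$.
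\end{abstract}

\section{Introduction}

A nonconvex game may have no Nash equilibrium, so one looks instead for a profile at which every player is stationary. Xiao \cite{xiao} studies this task for the stochastic $N$-player game
\begin{equation}\label{game}
\min_{x_i\in X_i}\ f_i(x)\triangleq\underbrace{\E[\tilde h_i(x_i,\xi)]}_{h_i(x_i)}+\underbrace{\E[\tilde m_i(x_i,x_{-i},\xi)]}_{m_i(x)},\qquad i\in[N].\tag{G}
\end{equation}
Here $X_i\subseteq\R^{n_i}$ is closed and convex, the private cost $\tilde h_i(\cdot,\xi)$ is $L_i$-Lipschitz, the coupling cost is smooth in $x_i$, and the game has a potential. In RS-RSG, the private costs are averaged over balls of radius $\eta$, and the players take simultaneous projected mini-batch gradient steps.

The main result of that paper \cite[Theorems 4.1 and 4.2]{xiao} states that, with a sample budget $M$, the residual of the smoothed game at the output $x^R$ satisfies
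\begin{equation}\label{target}
\E\|G^\eta_\gamma(x^R)\|^2\le\frac{16KN}{M}+\frac{8\sqrt{6K}\,N\sigma}{\sqrt M},\qquad \sigma^2=32\sqrt{2\pi}\,L_{\max}^2n_{\max}+2\sigma_m^2,
\end{equation}
and that the complexities in the first row of Table~\ref{table} hold. The number $K$, written $(L^\eta D^\eta)^2$ there, is the smoothness constant of the smoothed potential times its oscillation. The number $\sigma_m^2$ bounds the variance of the coupling gradients. Our purpose is to prove this result from elementary calculus.

\subsection{Motivating Example}

A typical instance from \cite{xiao} is a Cournot market with concave piecewise-linear production costs $h_i$ and $m_i(x)=-(a-b\sum_jx_j)x_i$. Its potential $\sum_ih_i(x_i)-a\sum_ix_i+b\sum_{i\le j}x_ix_j$ is in general neither convex nor smooth, and capacity limits make projections necessary.

\subsection{Related Work}

The scheme, the smoothed potential, and the reduction to optimization through potentiality \cite{ms} are taken from \cite{xiao}. Our proof departs from earlier ones in two places.

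\medskip\noindent\textbf{Projected stochastic gradient steps.}
Xiao follows Ghadimi, Lan and Zhang \cite{glz}. One first bounds a \emph{sampled} residual, splitting a cross term and using unbiasedness to cancel part of it. A second estimate passes to the true residual, and biased gradients need a further absorption argument. Another line of work \cite{reddi,lili,spring} compares the noisy step with the exact step, and we borrow that idea. Those proofs use smoothness at both new points and, as written, take shorter steps than the $1/(2L)$ needed here: $1/(6L)$ in \cite{lili}, and less than $1/(4L)$ in \cite{spring}. We use smoothness once. The result, Lemma~\ref{step}, has the same constants as the familiar unconstrained inequality \cite[Lemma 2]{page}.

\medskip\noindent\textbf{Randomized smoothing.}
Xiao quotes the required properties of smoothing from Marrinan, Shanbhag and Yousefian \cite{msy}. There the smoothness constant comes from a volume estimate for balls (see \cite{yns,lzj}) and Wallis integrals. The variance bound, which goes back to Shamir \cite{shamir}, comes from L\'evy's concentration theorem. One can use the spherical Poincar\'e inequality instead \cite{acpt,dorn}. That gives a better constant than ours, but relies on the first eigenvalue of the spherical Laplacian. We avoid both theorems by adapting the rotation argument of Maurey and Pisier \cite{pisier}; see \cite{bv} for its use beyond Gaussian measures. It is especially short here because the two query points are antipodal.

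\medskip\noindent\textbf{Other schemes.}
For constrained optimization, Buzaglo and Kornowski \cite{bk} obtain better rates with a different algorithm and a Goldstein-type residual. Their results do not concern the iterates of RS-RSG.

\begin{tcolorbox}
\textbf{Question.} Does \eqref{target} follow from a single telescoping sum, with every estimate proved directly?
\end{tcolorbox}

\subsection{Main Contributions and Outline}

\begin{itemize}
\item\textbf{An elementary proof.} Theorem~\ref{main} gives \eqref{target} with its first term divided by $2$ and its second by $3$. The tools are the divergence theorem, the Cauchy--Schwarz inequality, and the variational inequality for a projection.
\item\textbf{Complexity.} Theorem~\ref{complexity} recovers Xiao's complexities. It also saves a factor $\sqrt N$ when the stepsize takes into account that the private costs are separable.
\item\textbf{Bias at no extra effort.} The telescoping sum does not use unbiasedness, so the residual bounds for the biased schemes become corollaries.
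\end{itemize}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\toprule
 & iterations & samples\\
\midrule
Xiao \cite{xiao} & $\mathcal O(L_{\max}^3n_{\max}N\eta^{-1}\epsilon^{-2})$ & $\mathcal O(L_{\max}^4n_{\max}^{3/2}N^3\eta^{-1}\epsilon^{-4})$\\
here, same stepsize & $\mathcal O(L_{\max}^2n_{\max}^{1/2}N\eta^{-1}\epsilon^{-2})$ & $\mathcal O(L_{\max}^4n_{\max}^{3/2}N^3\eta^{-1}\epsilon^{-4})$\\
here, longer stepsize & $\mathcal O(L_{\max}^2n_{\max}^{1/2}N^{1/2}\eta^{-1}\epsilon^{-2})$ & $\mathcal O(L_{\max}^4n_{\max}^{3/2}N^{5/2}\eta^{-1}\epsilon^{-4})$\\
\bottomrule
\end{tabular}
\caption{Cost for RS-RSG to reach $\E\|G_\gamma^\eta(x^R)\|\le\epsilon$.}\label{table}
\end{table}

Section~\ref{s2} treats smoothing and residuals, Section~\ref{s3} smooth games, and Section~\ref{s4} the game \eqref{game}. The proof of the main result consists of Lemmas~\ref{smooth} and~\ref{step}, Theorem~\ref{rsg}, and Section~\ref{s41}. Sections~\ref{s32}, \ref{s42} and~\ref{s5} contain supplements that it does not use.

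\medskip\noindent\textbf{Notations.}
We write $X=\prod_iX_i$, $L_{\max}=\max_iL_i$ and $n_{\max}=\max_in_i$. Norms are Euclidean, $\B$ is the closed unit ball, $\Pi_C$ is the projection onto $C$, and $\partial^C$ is the Clarke subdifferential. A differentiable function is $L$-smooth if its gradient is $L$-Lipschitz.

\section{Preliminaries}\label{s2}

\subsection{Randomized Smoothing}

Let $z$ be uniform in the unit ball of $\R^d$ and $u$ uniform on the unit sphere. For $h:\R^d\to\R$ and $\eta>0$, put
\[
h^\eta(x)\triangleq\E[h(x+\eta z)],\qquad
\widehat\nabla h(x,u)\triangleq\frac d{2\eta}\big(h(x+\eta u)-h(x-\eta u)\big)u .
\]
The following facts are known. The proof of (i) is the usual one \cite{fkm}, and that of (ii) parallels the Gaussian case \cite{ns}.

\begin{lemma}\label{smooth}
Let $h:\R^d\to\R$ be $L_0$-Lipschitz. Then:\\
\emph{(i)} $h^\eta$ is $C^1$, and $\nabla h^\eta(x)=\frac d\eta\E[h(x+\eta u)u]=\E[\widehat\nabla h(x,u)]$.\\
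\emph{(ii)} $h^\eta$ is $L_0$-Lipschitz and $(L_0\sqrt d/\eta)$-smooth.\\
\emph{(iii)} $\E\|\widehat\nabla h(x,u)\|^2\le\frac{\pi^2}2L_0^2\,d$.
\end{lemma}

\begin{proof}
We may assume that $h$ is $C^1$. Indeed, its mollifications are $L_0$-Lipschitz and converge to it uniformly. The corresponding functions $h^\eta$ and $\widehat\nabla h$ then converge uniformly, as do the gradients in (i), so every claim passes to the limit.

(i) The first equality is the divergence theorem, since the area of the unit sphere is $d$ times the volume of the ball. The second holds because $-u$ has the same law as $u$.

(ii) An average of translates of $h$ is $L_0$-Lipschitz. For a unit vector $a$ we have $\E\ip ua^2=1/d$, so (i) gives
\[
\ip{\nabla h^\eta(x)-\nabla h^\eta(y)}a\le\frac d\eta L_0\|x-y\|\,\E|\ip ua|\le\frac{L_0\sqrt d}\eta\|x-y\|.
\]

(iii) If $d=1$, then $|\widehat\nabla h|\le L_0$. If $d\ge2$, let $(u,w)$ be the first two columns of a uniformly random orthogonal matrix, and put $u_t=u\cos t+w\sin t$. This path runs from $u$ to $-u$, so
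\[
h(x-\eta u)-h(x+\eta u)=\eta\int_0^\pi\ip{\nabla h(x+\eta u_t)}{\dot u_t}\,dt .
\]
For each $t$, the rotated pair $(u_t,\dot u_t)$ has the law of $(u,w)$. Hence, given $u_t$, the velocity $\dot u_t$ is a uniform unit vector in the $(d-1)$-dimensional space $u_t^\perp$, and the integrand has mean square at most $L_0^2/(d-1)$. By Cauchy--Schwarz in $t$,
\[
\E\|\widehat\nabla h(x,u)\|^2\le\frac{d^2}4\cdot\frac{\pi^2L_0^2}{d-1}\le\frac{\pi^2}2L_0^2\,d.\qedhere
\]
\end{proof}

\subsection{Residuals and Projections}

Fix $x\in X$ and $\gamma>0$. The set $C\triangleq(x-X)/\gamma$ is closed and convex, and it contains $0$. The residual of a vector $a$ at $x$ is
\begin{equation}\label{residual}
\mathcal G_\gamma(x,a)\triangleq\tfrac1\gamma\big(x-\Pi_X[x-\gamma a]\big)=\Pi_C[a],
\end{equation}
where the equality follows by writing the points of $X$ as $x-\gamma c$ with $c\in C$. The residual vanishes exactly when $-a$ is normal to $X$ at $x$. As for any projection onto a closed convex set,
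\begin{equation}\label{proj}
\ip{a-\Pi_C[a]}{\Pi_C[a]-c}\ge0\qquad\text{for all }c\in C.
\end{equation}

\section{Smooth Potential Games}\label{s3}

In this section the costs $f_i$ are arbitrary functions that are differentiable in $x_i$. Put
\[
F(x)\triangleq(\nabla_{x_i}f_i(x))_{i=1}^N,\qquad G_\gamma(x)\triangleq\mathcal G_\gamma(x,F(x)).
\]
A function $P$ is a \emph{potential} if, on $X$, each difference $P-f_i$ is independent of $x_i$.

\begin{lemma}[One step]\label{step}
Let $P$ be a potential that is $L$-smooth on $X$, and let $0<\gamma\le1/L$. For any $x\in X$ and any vector $e$, the point $x^+=\Pi_X[x-\gamma(F(x)+e)]$ satisfies
\[
\|G_\gamma(x)\|^2\le\tfrac2\gamma\big(P(x)-P(x^+)\big)+\|e\|^2 .
\]
\end{lemma}

\begin{proof}
Write $F=F(x)$, $p=\Pi_C[F]$ and $q=\Pi_C[F+e]$. By \eqref{residual}, $p=G_\gamma(x)$ and $x^+=x-\gamma q$. By \eqref{proj},
\[
\ip{F-p}{p}\ge0\qquad\text{and}\qquad\ip{F+e-q}{q-p}\ge0 .
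\]
Adding these and completing the square gives
\begin{equation}\label{square}
2\ip Fq\ge2\|p\|^2+2\ip{q-e}{q-p}=\|p\|^2+\|q\|^2-\|e\|^2+\|q-p-e\|^2 .
\end{equation}
The function $P-f_i$ stays constant when player $i$ alone moves from $x_i$ toward $x_i^+$. Differentiating and summing over $i$ gives $\ip{\nabla P(x)}q=\ip Fq$. Smoothness, $L\gamma\le1$ and \eqref{square} now yield
\[
\tfrac2\gamma\big(P(x)-P(x^+)\big)\ge2\ip Fq-L\gamma\|q\|^2\ge\|p\|^2-\|e\|^2.\qedhere
\]
\end{proof}

\subsection{The RSG Scheme}

\begin{tcolorbox}
\textbf{Algorithm 1 (RSG \cite{glz,xiao}).} Fix $x^0\in X$, a stepsize $\gamma$, a batch size $S$ and a horizon $T$. At iteration $k=0,1,\dots$, each player $i$ draws estimates $\Delta^k_{i,1},\dots,\Delta^k_{i,S}$ of $\nabla_{x_i}f_i(x^k)$, i.i.d.\ given the past, and sets
\[
g_i^k=\frac1S\sum_{l=1}^S\Delta^k_{i,l},\qquad x_i^{k+1}=\Pi_{X_i}[x_i^k-\gamma g_i^k].
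\]
The output is $x^R$, where $R$ is uniform on $\{1,\dots,T\}$ and independent of the samples.
\end{tcolorbox}

The output costs at most $NST$ estimates. The analysis also mentions $x^{T+1}$, which is never computed.

\begin{tcolorbox}
\textbf{Assumption A.}\\
(A1) There is a potential $P$, $L$-smooth on $X$, with $K\triangleq L(\sup_XP-\inf_XP)\in(0,\infty)$.\\
(A2) Given the past, each $\Delta^k_{i,l}$ is unbiased and has mean square error at most $\sigma^2$, where $\sigma>0$.
\end{tcolorbox}

For a budget $M>0$, we use the parameters of \cite{xiao}:
\begin{equation}\label{param}
\gamma=\frac1{2L},\qquad S=\lceil s\rceil\ \text{ with }\ s=\frac{\sigma\sqrt{6M}}{4\sqrt K},\qquad T=\Big\lfloor\frac M{SN}\Big\rfloor .
\end{equation}

\begin{theorem}[Convergence of RSG]\label{rsg}
Under Assumption A, with the parameters \eqref{param} and $M$ large enough that $T\ge1$,
\begin{equation}\label{bound}
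\E\|G_\gamma(x^R)\|^2\le\frac{8KN}M+\frac{8\sqrt{6K}\,N\sigma}{3\sqrt M}.
\end{equation}
\end{theorem}

\begin{proof}
Let $e^k=(g_i^k)_{i=1}^N-F(x^k)$. Since $\Pi_X$ acts blockwise, Lemma~\ref{step} applies to every iteration. Averaging it over $k=1,\dots,T$ gives
\begin{equation}\label{telescope}
\E\|G_\gamma(x^R)\|^2\le\frac{4K}T+\frac1T\sum_{k=1}^T\E\|e^k\|^2 .
\end{equation}
By (A2), $\E\|e^k\|^2\le N\sigma^2/S$. Since $T\ge M/(2SN)$ and $s\le S\le1+s$, the right side is at most $8KN(1+s)/M+N\sigma^2/s$. Substituting $s$ gives \eqref{bound}.
\end{proof}

\subsection{The Biased RSG Scheme}\label{s32}

\begin{corollary}\label{biased}
Suppose that in \emph{(A2)} the estimates at iteration $k$ may have a conditional bias of norm at most $\mu_k$. Then \eqref{bound} holds with the additional term $\frac{\sqrt6\,N^2\sigma}{2\sqrt{KM}}\sum_{k=1}^T\mu_k^2$ on the right.
\end{corollary}

\begin{proof}
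Inequality \eqref{telescope} still holds, and now $\E\|e^k\|^2\le N(\sigma^2+(S-1)\mu_k^2)/S$. The coefficient of $\sum_k\mu_k^2$ is $N(S-1)/(ST)\le2N^2s/M$.
\end{proof}

\begin{remark}
Theorem~\ref{rsg} and Corollary~\ref{biased} sharpen parts (ii) of \cite[Theorems 3.1 and 3.2]{xiao}. Parts (i) of those theorems are the intermediate bounds on the sampled residual, which we neither need nor reprove.
\end{remark}

\section{Nonsmooth Potential Games}\label{s4}

We return to \eqref{game}. The smoothed game has costs $f_i^\eta\triangleq h_i^\eta+m_i$, and $G^\eta_\gamma$ denotes its residual map.

\subsection{The RS-RSG Scheme}\label{s41}

RS-RSG is Algorithm 1 for the smoothed game. Each estimate at a profile $x$ is a fresh copy of
\begin{equation}\label{estimator}
\Delta_i=\frac{n_i}{2\eta}\big(\tilde h_i(x_i+\eta u,\xi)-\tilde h_i(x_i-\eta u,\xi)\big)u+\nabla_{x_i}\tilde m_i(x,\xi),
\end{equation}
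where $u$ is uniform on the unit sphere of $\R^{n_i}$ and independent of $\xi$. An estimate uses two function values and one gradient. Budgets of $M_0$ values and $M_1$ gradients therefore correspond to $M=\min\{M_0/2,M_1\}$.

\begin{tcolorbox}
\textbf{Assumption B.}\\
(B1) The smoothed game satisfies (A1), with potential $P^\eta$ and constants $L$ and $K$.\\
(B2) For $x\in X$, $\nabla_{x_i}\tilde m_i(x,\xi)$ has mean $\nabla_{x_i}m_i(x)$ and mean square error at most $\sigma_m^2$.\\
(B3) Each $\tilde h_i(\cdot,\xi)$ is $L_i$-Lipschitz on $X_i+\eta\B$.
\end{tcolorbox}

These are the hypotheses of \cite[Theorem 4.1]{xiao}. In (B3) we have made explicit that the Lipschitz bound must hold on the set where the scheme evaluates $\tilde h_i$, as \cite[Lemma 2.1]{xiao} also requires. Composing with the projection onto that set, we may take $\tilde h_i(\cdot,\xi)$ to be $L_i$-Lipschitz on all of $\R^{n_i}$.

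\begin{theorem}[Convergence of RS-RSG]\label{main}
Let Assumption B hold, and choose any $\sigma>0$ with $\sigma^2\ge\pi^2L_{\max}^2n_{\max}+2\sigma_m^2$. With the parameters \eqref{param} and $M$ large enough that $T\ge1$,
\[
\E\|G^\eta_\gamma(x^R)\|^2\le\frac{8KN}M+\frac{8\sqrt{6K}\,N\sigma}{3\sqrt M}.
\]
In particular, \eqref{target} holds, because $32\sqrt{2\pi}>\pi^2$.
\end{theorem}

\begin{proof}
Averaging the first term of \eqref{estimator} over $\xi$ gives $\widehat\nabla h_i(x_i,u)$, whose mean is $\nabla h_i^\eta(x_i)$ by Lemma~\ref{smooth}(i). By Lemma~\ref{smooth}(iii), applied for each fixed $\xi$, this term has second moment, and hence variance, at most $\frac{\pi^2}2L_i^2n_i$. So $\Delta_i$ is unbiased, and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ bounds its mean square error by $\pi^2L_i^2n_i+2\sigma_m^2\le\sigma^2$. Theorem~\ref{rsg} applies.
\end{proof}

For the complexity bounds we add the hypotheses of \cite[Theorem 4.2]{xiao}. The set $X$ is compact with diameter $D_X$, and \eqref{game} has a potential $P$ such that $P_m\triangleq P-\sum_ih_i$ is $L_m^0$-Lipschitz and $L_m^1$-smooth. The function $P^\eta\triangleq P_m+\sum_ih_i^\eta$ is a potential of the smoothed game, since
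\[
P^\eta-f_i^\eta=(P-f_i)+\sum_{j\ne i}(h_j^\eta-h_j)
\]
is independent of $x_i$. The functions $h_i^\eta$ depend on disjoint blocks of variables. Hence Lemma~\ref{smooth}(ii) shows that $P^\eta$ is $(L_m^0+L_{\max}\sqrt N)$-Lipschitz and $L$-smooth, with
\begin{equation}\label{LK}
L=L_m^1+\frac{L_{\max}\sqrt{n_{\max}}}\eta,\qquad K\le L\,(L_m^0+L_{\max}\sqrt N)\,D_X .
\end{equation}
As in \cite{xiao}, the $\mathcal O$-notation treats $L_m^0$, $L_m^1$, $\sigma_m$ and $D_X$ as constants. We take $\eta\le1\le L_{\max}$ in order to absorb lower-order terms.

\begin{theorem}[Complexities of RS-RSG]\label{complexity}
In this setting, let $L$ be as in \eqref{LK}, and let $\sigma$ be either the value in \eqref{target} or the least value allowed in Theorem~\ref{main}. For $0<\epsilon\le\min\{\sigma,\sqrt K\}$, the budget $M=64KN^2\sigma^2\epsilon^{-4}$ gives $\E\|G^\eta_\gamma(x^R)\|\le\epsilon$. Moreover:\\
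\emph{(i)} The number of oracle calls is at most $3M=\mathcal O(L_{\max}^4n_{\max}^{3/2}N^{5/2}\eta^{-1}\epsilon^{-4})$.\\
\emph{(ii)} The number of iterations is at most $14K\epsilon^{-2}=\mathcal O(L_{\max}^2n_{\max}^{1/2}N^{1/2}\eta^{-1}\epsilon^{-2})$.\\
With the larger constant $L=L_m^1+L_{\max}\sqrt{Nn_{\max}}/\eta$ used in \cite{xiao}, both orders are multiplied by $\sqrt N$.
\end{theorem}

\begin{proof}
Here $s=2\sqrt6\,N\sigma^2\epsilon^{-2}$ and $s\le S\le6N\sigma^2\epsilon^{-2}$. Thus $10K\epsilon^{-2}\le M/(SN)\le14K\epsilon^{-2}$, and $1\le T\le14K\epsilon^{-2}$. By Theorem~\ref{main},
\[
\big(\E\|G_\gamma^\eta(x^R)\|\big)^2\le\E\|G_\gamma^\eta(x^R)\|^2\le\frac{\epsilon^4}{8N\sigma^2}+\frac{\sqrt6}3\epsilon^2\le\epsilon^2 .
\]
The orders follow from $\sigma^2=\mathcal O(L_{\max}^2n_{\max})$ and the bound on $K$ in \eqref{LK}, which is valid for either choice of $L$.
\end{proof}

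\subsection{Approximate Clarke--Nash Equilibria}\label{s42}

Let $\mathbf G_\gamma(x)$ be the set of residuals $\mathcal G_\gamma(x,a)$ with $a_i\in\partial^Ch_i(x_i)+\nabla_{x_i}m_i(x)$ for all $i$. A profile $x$ is a Clarke--Nash equilibrium of \eqref{game} exactly when $0\in\mathbf G_\gamma(x)$. Squaring the next inequality and taking expectations gives \cite[Theorem 4.3]{xiao}.

\begin{theorem}
Suppose that $\partial^Ch_i(y)\subseteq\partial^Ch_i(x_i)+\hat L_i\|y-x_i\|\B$ whenever $x_i\in X_i$ and $\|y-x_i\|<\eta$. Then for every $x\in X$,
\[
\operatorname{dist}(0,\mathbf G_\gamma(x))\le\|G_\gamma^\eta(x)\|+\eta\Big(\sum_{i=1}^N\hat L_i^2\Big)^{1/2}.
\]
\end{theorem}

\begin{proof}
A Lipschitz function is differentiable almost everywhere. Its Clarke subdifferential is compact and convex, and contains the gradient wherever that exists \cite{clarke}. So for $z$ uniform in $\B$, the vector $\nabla h_i(x_i+\eta z)$ lies almost surely in the compact convex set $\partial^Ch_i(x_i)+\eta\hat L_i\B$. Its mean, which is $\nabla h_i^\eta(x_i)$ by dominated convergence, lies there too. Replace each $\nabla h_i^\eta(x_i)$ by the nearest point of $\partial^Ch_i(x_i)$. By \eqref{residual}, $\mathcal G_\gamma(x,\cdot)$ is nonexpansive, so the residual moves by at most $\eta(\sum_i\hat L_i^2)^{1/2}$.
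\end{proof}

\section{Hierarchical Potential Games}\label{s5}

Suppose now that the private cost is $\tilde h_i(x_i,y_i(x_i),\xi)$, where $y_i(x_i)$ solves a follower's problem. Assume that these composite costs satisfy Assumption B and that $\tilde h_i$ is $L^y$-Lipschitz in its second argument. In biased RS-RSG, every evaluation in \eqref{estimator} at iteration $k$ uses a freshly computed approximation to $y_i$, with conditional mean square error at most $\epsilon_k$. We take this accuracy as a hypothesis; Xiao obtains it from \cite[Theorem 2]{csy}.

\begin{corollary}
Put $\mu_k=n_{\max}L^y\sqrt{\epsilon_k}/\eta$, and choose $\sigma^2\ge4\sup_k\mu_k^2+2\pi^2L_{\max}^2n_{\max}+2\sigma_m^2$. With the parameters \eqref{param} and $T\ge1$, the quantity $\E\|G_\gamma^\eta(x^R)\|^2$ obeys the bound of Corollary~\ref{biased}.
\end{corollary}

\begin{proof}
The inexact estimate differs from \eqref{estimator} by a vector $r$ whose norm is at most $n_iL^y/(2\eta)$ times the sum of the norms of the two follower errors. So $\E\|r\|^2\le\mu_k^2$ given the past, and the bias is at most $\mu_k$. Apply $\|r+a+b\|^2\le4\|r\|^2+4\|a\|^2+2\|b\|^2$, where $a$ and $b$ are the two terms of \eqref{estimator} minus their means. This bounds the mean square error by $\sigma^2$.
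\end{proof}

This is the bound of \cite[Theorem 5.1]{xiao}, whose value of $\sigma$ is admissible here. Its constants $48$, $60\sqrt6$ and $18\sqrt6$ become $8$, $8\sqrt6/3$ and $\sqrt6/2$.

\section{Conclusions}

The convergence of RS-RSG rests on two short computations. A completed square bounds the true residual by the decrease in potential plus the squared gradient error. An integral over a half circle shows that the variance of the two-point estimator is at most linear in the dimension. The first computation is deterministic, so \eqref{telescope} applies to any gradient estimator whose mean square error can be bounded.

\end{document}
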